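# Unary negation fragment with a lattice of equivalence relations has the finite model property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the unary negation fragment of first-order logic, over relational signatures without constants, with arbitrarily many equivalence relations, with their nested meets and joins, and with containments between them. Containments may be asserted globally or at a single element. We show that every satisfiable sentence has a model of at most doubly exponential size, and that satisfiability (= finite satisfiability) is 2-ExpTime-complete. The logic is maximal in the following sense. Every equality-free universal two-variable sentence about equivalences and unary predicates is either expressible in it, or makes it undecidable once two renamed copies of the sentence are added. The positive results transfer to the one-dimensional base-guarded negation fragment. Without one-dimensionality that extension is undecidable.

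## 1 Introduction

The unary negation fragment, UNFO, of ten Cate and Segoufin [6] permits conjunction, disjunction and existential quantification freely, and negation only on formulas with at most one free variable. It contains modal logic and unions of conjunctive queries. It has the finite model property, and its satisfiability problem is 2-ExpTime-complete.

Equivalence relations are a hard test for a decidable fragment: three of them make even the two-variable guarded fragment undecidable [15]. Danielski and Kieroński [8] showed that UNFO passes this test. With any number of equivalences it keeps its complexity and has doubly exponential models.

Their equivalences are mutually independent. A formula can demand or forbid a pair related by several of them, but it cannot say that some of them determine another. As observed in [8], even the containment of one equivalence in another is out of reach. Yet containments are what one usually knows about equivalences. Let the elements be rows of a table, let $E_A$ be agreement on attribute $A$, and write $\sqcap$ and $\sqcup$ for meet and join.

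- The functional dependency $AB\to C$ reads $E_A\sqcap E_B\sqsubseteq E_C$.
- The statement that $AB$ is a key reads $E_A\sqcap E_B\sqsubseteq\mathrm{id}$.
- The equation $E_C=E_A\sqcup E_B$ says that $C$ names the connected components formed by $A$ and $B$.

In epistemic logic, meets and joins give distributed and common knowledge, and containments compare what groups of agents know.

In finite models the two operations work against each other. A join on the right of a containment demands connecting paths, and so creates cycles. A meet on the left makes many cycles illegal. Even with no logic around them, reconciling the two is the content of the theorem of Pudlák and Tůma [21] that every finite lattice embeds in the lattice of equivalences of a finite set. That theorem answered a question raised by Whitman [22] in 1946.

In this paper we study UNFO+LAT, the extension of UNFO over constant-free relational signatures by arbitrary lattice terms $s,t$ and by atoms saying "the $s$-class of $x$ is contained in its $t$-class". We prove the following.

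1. Every satisfiable UNFO+LAT sentence has a model of doubly exponential size, and satisfiability is 2-ExpTime-complete (Theorems 4.1 and 4.8). The main theorem of [8] and the Pudlák–Tůma theorem both follow, and neither is used in the proof.
2. No further equality-free universal two-variable axiom about equivalences and unary predicates can be afforded. Each such axiom is either already expressible, or two copies of it make the logic undecidable (Theorem 5.1). For instance, $E_1\subseteq E_2\cup E_3$ is of the first kind, and $E_1\subseteq E_2\cup E_3\cup E_4$ is of the second.
3. The results in item 1 extend to one-dimensional base-guarded negation. With unrestricted base-guarded negation, four keys give undecidability (Theorems 6.1 and 6.2).

The construction in [8] proceeds by induction on the number of equivalences. Ours has three steps. We unravel a model into a tree of small *cells* that supplies all witnesses and all paths needed for joins. We fold the tree into a finite graph without creating forbidden patterns. Folding destroys meets, so we finally pass to a finite cover of the graph that repairs them and preserves everything else.

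**Related work.** Finite satisfiability is decidable for UNFO with transitive relations, constants and inclusions between individual binary symbols [9]. That logic has no joins and no containments with a meet on the left. General satisfiability of UNFO with meets and joins, but without containments, is covered by guarded negation transitive closure logic [11], which we use for our complexity bound. Equivalence closure in two-variable logic is studied in [14], and chains of nested equivalences in the guarded fragment in [12]. Global containments between lattice terms are the partition dependencies of [7]. Local containments between meets occur in the modal logic of functional dependence [3], whose finite model property is due to Koudijs [16], and in the epistemic logics of [4]. These modal logics do not have conjunctive queries. To our knowledge, even decidability of general satisfiability for UNFO+LAT is new.

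Several ingredients are borrowed. The paths attached to our cells are a variant of Jónsson's construction [17]. The folding step adapts the centred colourings and restricted dualities of Nešetřil and Ossona de Mendez [18], with a number of colours as in [20]. Covers obtained by decorating nodes with numbers appear in Hodkinson and Otto [13], and much stronger acyclicity properties of finite covers are studied in [19, 2]. The cover of Section 3 is an elementary construction of the one property we need.

**Organization of the paper.** Section 2 defines the logic and a normal form. Section 3 proves the covering lemma, which concerns graphs only. Section 4 proves the small model theorem and settles the complexity. Section 5 proves maximality, Section 6 treats guarded negation, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Logics and structures

Signatures $\sigma=\sigma_{\rm base}\cup\sigma_{\rm dist}$ consist of relation symbols of positive arity. The symbols of $\sigma_{\rm dist}$ are binary and are always interpreted as equivalences. *Terms* are given by

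$$s::=E\mid \mathrm{id}\mid\top\mid s\sqcap s\mid s\sqcup s\qquad(E\in\sigma_{\rm dist}).$$

Here $\mathrm{id}$ denotes equality, $\top$ the total relation, $\sqcap$ intersection, and $\sqcup$ the transitive closure of the union. Formulas of UNFO+LAT are given by

$$\varphi::=R(\bar x)\mid s(x,y)\mid(s\sqsubseteq t)(x)\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\neg\varphi(x),$$

where $R\in\sigma_{\rm base}$ and a negated formula has at most one free variable. The atom $(s\sqsubseteq t)(x)$ means $\forall y\,(s(x,y)\to t(x,y))$. We write $s\sqsubseteq t$ for the sentence $\forall x\,(s\sqsubseteq t)(x)$, and we use $\forall$ and $\to$ as abbreviations where the grammar permits. A formula is *positive* if it contains neither $\neg$ nor $\sqsubseteq$.

**Example 2.1.** Let $L$ be a finite lattice, and take a symbol $E_a$ for each $a\in L$. One sentence can say that $E_a\sqcap E_b$ equals $E_{a\wedge b}$, that $E_a\sqcup E_b$ equals $E_{a\vee b}$, and that $E_a\sqsubseteq E_b$ fails whenever $a\not\le b$. This sentence is satisfiable, since every lattice embeds in the lattice of equivalences of some set [22]. That it has a finite model is the Pudlák–Tůma theorem.

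### 2.2 Normal form

A sentence is in *normal form* if it has the shape

$$\neg\exists\bar x\,\varphi_0(\bar x)\ \wedge\ \forall x\exists\bar y\,\varphi_1(x,\bar y)\ \wedge\bigwedge_{(P,s,t)\in\mathcal D}\forall xy\,\big(P(x)\wedge s(x,y)\to P(y)\wedge t(x,y)\big),$$

where $\varphi_0,\varphi_1$ are positive and quantifier-free, and each $P$ is unary.

**Lemma 2.2.** *From a sentence $\varphi$ one can compute in polynomial time a normal form sentence $\varphi'$, with additional base symbols, such that every model of $\varphi'$ satisfies $\varphi$ and every model of $\varphi$ expands to a model of $\varphi'$.*

*Proof.* Replace each atom $(s\sqsubseteq t)(x)$ by $P(x)$, with $P$ fresh, and put $(P,s,t)$ in $\mathcal D$. With a fresh binary $N$, add
$$\forall x\exists y\,\big(P(x)\vee(s(x,y)\wedge N(x,y))\big)\quad\text{and}\quad\neg\exists xy\,(N(x,y)\wedge t(x,y)).$$
These force $P$ to agree with the replaced atom. They are satisfied when it does and $N$ is the complement of $t$.

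Next, repeatedly replace an innermost $\neg\psi(x)$ by a fresh $Q(x)$, adding $\neg\exists x\,(Q(x)\wedge\psi(x))$ and $\forall x\,(Q(x)\vee\psi(x))$. If $\psi$ is a sentence, use $\exists z\,Q(z)$ as the replacement. What remains of $\varphi$ is a positive sentence. Move the existential quantifiers outwards and merge conjuncts of the same shape. ∎

### 2.3 Premodels

Fix a normal form sentence $\varphi$ of length $n$. Let $\mathcal T$ consist of $\mathrm{id}$, $\top$ and all subterms occurring in $\varphi$. A *$\mathcal T$-structure* interprets the base symbols and treats every $s\in\mathcal T$ as a primitive symbol denoting an equivalence. We require only that $\mathrm{id}$ be equality and $\top$ be total.

The *label* of a pair is $\mathrm{lab}(a,b)=\{s\in\mathcal T: s(a,b)\}$. The pair is *correct* if:

- for $s\sqcap t\in\mathcal T$, its label contains $s\sqcap t$ iff it contains both $s$ and $t$;
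- for $s\sqcup t\in\mathcal T$, its label contains $s\sqcup t$ whenever it contains $s$ or $t$;
- for $(P,s,t)\in\mathcal D$, if its label contains $s$ and one of $a,b$ is in $P$, then both are in $P$ and the label contains $t$.

The following is immediate from the definition.

**Lemma 2.3.** *If the consecutive pairs of $a_0,\dots,a_l$ are correct and $\mathrm{lab}(a_0,a_l)=\bigcap_i\mathrm{lab}(a_i,a_{i+1})$, then $(a_0,a_l)$ is correct.*

**Definition 2.4.** A *premodel* of $\varphi$ is a $\mathcal T$-structure $\mathfrak A$ with a reflexive symmetric relation, whose pairs are called *linked*, such that:

- **(p1)** No tuple satisfies $\varphi_0$.
- **(p2)** Each $a$ belongs to a set $W(a)$ of at most $n$ pairwise linked elements that contains a tuple $\bar b$ with $\varphi_1(a,\bar b)$.
- **(p3)** Linked pairs are correct.
- **(p4)** If $a,b$ are linked and $s\sqcup t\in\mathrm{lab}(a,b)$, then there is a sequence $a=a_0,\dots,a_l=b$ in which, for $i<l$, the element $a_i$ is linked to both $a_{i+1}$ and $b$, and $\mathrm{lab}(a_i,a_{i+1})$ contains $s$ or $t$.

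Every model is a premodel, with all pairs linked. The weaker notion is what the decision procedure will look for.

## 3 Covers with connected intersections

Let $G$ be a finite connected undirected graph, with loops allowed, in which each node $g$ carries a subset $\mathrm{col}(g)$ of a finite set $K$ of colours. The *trace* of an edge $gh$ is $\mathrm{col}(g)\cap\mathrm{col}(h)$. For $I\subseteq K$, an *$I$-walk* is a walk all of whose nodes carry every colour of $I$. Let $\mathrm{Tr}_I(g)$ be the set of traces of edges on $I$-walks starting at $g$. We write $c$ for $\{c\}$.

Call $G$ *balanced* if for all nodes $g$ and all $c,d\in\mathrm{col}(g)$,
$$\mathrm{Tr}_c(g)\cap\mathrm{Tr}_d(g)\subseteq\mathrm{Tr}_{\{c,d\}}(g).$$

**Lemma 3.1.** *Let $G$ be balanced, with $N$ nodes and $r$ distinct traces. There are a connected graph $\widehat G$ with at most $N(2N)^{r|K|^2}$ nodes and a homomorphism $\pi:\widehat G\to G$ such that, with colours pulled back along $\pi$:*

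- **(a)** *for each node $\hat g$, every edge at $\pi(\hat g)$ is the image of an edge at $\hat g$;*
- **(b)** *two nodes of $\widehat G$ joined by a $c$-walk and by a $d$-walk are joined by a $\{c,d\}$-walk.*

*Proof.* Fix a node $g_0$. For each two-element set $I\subseteq K$, choose $\nu_I:G\to\{0,\dots,N-1\}$ with $\nu_I(g_0)=0$, such that distinct nodes get the same number iff they are joined by an $I$-walk.

Consider vectors $z$ over $\mathbb Z_{2N}$ with one coordinate $z_{S,I}$ for each trace $S$ and each two-element $I\not\subseteq S$. Take as nodes the pairs $(g,z)$ such that, for every $I$,
$$\varepsilon_I(g,z):=\sum_S z_{S,I}-2\nu_I(g)\in\{0,1\}\pmod{2N}.$$
Join $(g,z)$ to $(h,z')$ if $gh$ is an edge, of trace $S$ say, and $z,z'$ differ only in coordinates $(S,\cdot)$. Let $\widehat G$ be the connected component of $(g_0,0)$, and let $\pi$ be the projection. The size bound is clear.

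The *standard lift* of a step from $g$ to $h$ of trace $S$ adds $2(\nu_I(h)-\nu_I(g))$ to $z_{S,I}$ for every $I\not\subseteq S$. For $I\subseteq S$ we have $\nu_I(g)=\nu_I(h)$. So the standard lift preserves every $\varepsilon_I$, which proves (a). Its increments do not depend on $z$, and they cancel when a step is reversed.

For (b), assume $c\ne d$ and put $I_0=\{c,d\}$. Let $(g,z)$ and $(h,z')$ be joined by a $c$-walk and by a $d$-walk. If $z,z'$ differ at $(S,I)$, then $S$ occurs on both walks. By balance, $S$ belongs to $\mathcal S:=\mathrm{Tr}_{I_0}(g)$.

Every member of $\mathcal S$ includes $I_0$, so $z$ and $z'$ agree on all coordinates $(\cdot,I_0)$. The sum of these coordinates determines $\nu_{I_0}$. Hence $G$ has an $I_0$-walk from $h$ to $g$. Its standard lift changes only coordinates with $S\in\mathcal S$. We may therefore assume that $h=g$ and that $z,z'$ differ only in such coordinates.

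Let $S\in\mathcal S$ and $I\not\subseteq S$. Take an $I_0$-walk from $g$ through an edge of trace $S$, followed by its reverse. Lift it in the standard way, with one exception: on one passage through that edge, add a further $+1$ to $z_{S,I}$ if $\varepsilon_I=0$, and $-1$ if $\varepsilon_I=1$. The net effect is to change $z_{S,I}$ by this amount and to flip $\varepsilon_I$. Call this a *toggle at $(S,I)$*.

Now treat separately each $I$ for which $z,z'$ differ in some coordinate $(S_0,I)$. Toggling at $(S_0,I)$, arrange that $\varepsilon_I=0$ at both nodes. The differences $z'_{S,I}-z_{S,I}$ then sum to zero. A toggle at $(S,I)$ followed by a toggle at $(S_0,I)$ adds $1$ to $z_{S,I}$ and subtracts $1$ from $z_{S_0,I}$. Repeating such pairs of toggles removes all the differences. ∎

## 4 Small model theorem for UNFO+LAT

**Theorem 4.1.** *Every satisfiable UNFO+LAT sentence $\varphi$ has a model of size at most doubly exponential in $|\varphi|$.*

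By Lemma 2.2 it suffices to prove the following.

**Lemma 4.2.** *A normal form sentence of length $n$ that has a premodel has a model of size $2^{2^{n^{O(1)}}}$.*

Fix such a sentence $\varphi$ and a premodel $\mathfrak A$.

### 4.1 The cells

Let $j=s\sqcup t$, and let $\{a,b\}$ be a linked pair with $j$ in its label. Its *$j$-rank* is the least $l$ possible in (p4), over both orderings of the pair. If the rank is at most $1$, the label contains $s$ or $t$.

If the rank is $l\ge2$, order the pair so that $l$ is attained, and call $z=a_1$ its *$j$-pivot*. Then $a,z,b$ are distinct. The pairs $\{a,z\}$ and $\{z,b\}$ are linked, have $j$ in their labels, and have $j$-rank less than $l$.

Let $D$ be a set of at most $n$ pairwise linked elements. The *cell* $C(D)$ is a $\mathcal T$-structure with a map $f$ to $\mathfrak A$. Start with the substructure induced on $D$, called the *core*, and let $f$ be the identity there. For every pair $\{a,b\}\subseteq D$ and every join $j$ for which it has rank at least $2$, with pivot $z$, attach an *ear*. This is a path
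$$p_0=a,\ p_1,\ p_2,\ p_3,\ p_4,\ p_5,\ p_6=b$$
with five new points, which $f$ maps to $a,z,b,z,a,z,b$ in this order. Each new point gets the atomic 1-type of its image. Each ear edge gets the label of its image. Finally, close all equivalences transitively. A cell has $O(n^3)$ points, and $f$ is a homomorphism.

A *class* of a cell is an equivalence class of some $s\in\mathcal T$. A set $O$ of points is *convex* if any two classes that meet each other and both meet $O$ have a common point in $O$. Singletons are convex.

**Lemma 4.3.** *In every cell:*

- **(c1)** *core pairs and ear edges have the same labels as their images;*
- **(c2)** *all pairs are correct;*
- **(c3)** *the core and all ear edges are convex.*

*Proof.* The core alone has these properties. Add the ears one at a time. For the current ear put $\alpha=\mathrm{lab}(a,z)$ and $\beta=\mathrm{lab}(z,b)$. Its edges are given the labels $\alpha,\beta,\beta,\alpha,\alpha,\beta$.

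Call a term *long* if it lies in $\alpha\cap\beta$, and *short* otherwise. A long term already relates $a$ and $b$, and all new points join their class. A short term $s$ cuts the ear into segments:

- $\{p_0,p_1\},\{p_2\},\{p_3,p_4,p_5\},\{p_6\}$ if $s\in\alpha$;
- $\{p_0\},\{p_1,p_2,p_3\},\{p_4\},\{p_5,p_6\}$ if $s\in\beta$;
- singletons otherwise.

The first and last segments merge with the old classes of $a$ and $b$. The others are new classes.

Thus labels of old pairs do not change. The label of two new points is the intersection of the edge labels between them. For an old point $q$ and $i=2,3,4$,
$$\mathrm{lab}(p_1,q)=\alpha\cap\mathrm{lab}(a,q),\quad\mathrm{lab}(p_i,q)=\alpha\cap\beta\cap\mathrm{lab}(a,q),\quad\mathrm{lab}(p_5,q)=\beta\cap\mathrm{lab}(b,q).$$
This gives (c1). By (p3) and Lemma 2.3 it also gives (c2).

Suppose two classes both contain old points and share a new point $p_i$. Then both contain $a$ if $i\le4$, and both contain $b$ if $i=5$. So old convex sets stay convex.

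Finally, let $O=\{p_i,p_{i+1}\}$, and let $X,Y$ be classes with $X\cap O=\{p_i\}$ and $Y\cap O=\{p_{i+1}\}$. Their terms are short. We show that $X$ and $Y$ are disjoint. If $1\le i\le4$, then $O$ contains $p_2$ or $p_4$. The two edges at that point have equal labels, so one of $X,Y$ is a singleton. If $i=0$, then $Y\subseteq\{p_1,p_2,p_3\}$, while $X$ contains no new point other than possibly $p_5$. The case $i=5$ is symmetric. ∎

### 4.2 The tree-like unraveling

We build a finitely branching tree $T$ with a cell $C_u$ at each node $u$. The root has the cell $C(W(a))$ for an arbitrary $a$. Each node $u$ has two kinds of children:

- for each point $p$ of $C_u$, a child with the cell $C(W(f(p)))$, in which the core element $f(p)$ is identified with $p$;
- for each ear edge $\{p,q\}$ of $C_u$, a child with the cell $C(\{f(p),f(q)\})$, whose core is identified with $\{p,q\}$.

The identified points form the *overlap* of the tree edge. By Lemma 4.3, the overlap is convex in both cells, and both cells give it the same labels and 1-types.

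From now on a class is tagged with its term and its node. Classes at adjacent nodes are *attached* if they have the same term and share a point of the overlap. A *thread* is a connected component of this relation.

A class is attached to at most one class at each neighbouring node, and $T$ is a tree. Hence a thread has at most one class at each node, its nodes form a subtree, and its classes at adjacent nodes are attached. At most $k=O(n^4)$ threads pass through a node.

Define a structure $\mathfrak H$ whose elements are the threads:

- $R(\kappa_1,\dots,\kappa_r)$ holds if the $\kappa_i$ are the $\mathrm{id}$-threads of points satisfying $R$ in some cell;
- $M_s(\kappa,\lambda)$ holds if, in some cell, $\kappa$ is the $\mathrm{id}$-thread of a point and $\lambda$ is the thread of its $s$-class.

Obtain $\psi_0$ from $\varphi_0$ by replacing each atom $s(x,y)$ by $M_s(x,w)\wedge M_s(y,w)$, with a fresh variable $w$. Then $\psi_0$ has at most $m=2n$ variables. The maps $f$ send each $\mathrm{id}$-thread to one element of $\mathfrak A$, and each $s$-thread into one $s$-class of $\mathfrak A$. So (p1) gives

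$$\text{no assignment satisfies }\psi_0\text{ in }\mathfrak H.\tag{1}$$

### 4.3 Colours and types

Let $\kappa^+$ consist of the nodes of a thread $\kappa$ and their children. Let $\Gamma$ be the graph in which distinct threads $\kappa,\lambda$ are adjacent when $\kappa^+\cap\lambda^+\neq\emptyset$. In particular, distinct threads at equal or adjacent nodes are adjacent.

Enumerate the threads by the depth of their top nodes, breaking ties arbitrarily, and call earlier threads *older*. If $\lambda$ is an older neighbour of $\kappa$, then $\lambda^+$ contains the top node of $\kappa$. So $\kappa$ has fewer than $2k$ older neighbours, and they are pairwise adjacent.

Colour the threads greedily. Each gets a colour different from those of all threads reachable from it in at most $m$ steps to older neighbours. A set $K$ of $(2k)^m$ colours suffices.

**Lemma 4.4.** *In a connected induced subgraph of $\Gamma$ with at most $m$ colours, the colour of the oldest thread occurs only once.*

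*Proof.* Take a shortest path in the subgraph from another thread to the oldest one. No inner vertex is younger than both its neighbours on the path, since these would then be adjacent. Hence every step goes to an older thread. Any $m+1$ consecutive vertices would have distinct colours, so the path has fewer than $m$ steps. Its ends therefore have different colours. ∎

Let $\Pi$ be a set of at most $m$ colours that contains the colour of $\kappa$. We define the *$\Pi$-chain* of $\kappa$. In the subgraph of $\Gamma$ induced by the colours in $\Pi$, take the component of $\kappa$ and let $r_1$ be its oldest thread. Delete $r_1$, let $r_2$ be the oldest thread in the new component of $\kappa$, and continue until $\kappa$ itself is chosen. By Lemma 4.4 the chain has length at most $m$. If two threads with colours in $\Pi$ are adjacent, the chain of one is a prefix of the chain of the other.

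The *profile* of a tuple $(r_1,\dots,r_i)$ is the set of pairs $(Q,\eta)$ such that:

- $Q$ is a set of atoms of $\psi_0$, and $\eta$ is a partial map from the variables of $\psi_0$ to $\{1,\dots,i\}$;
- some assignment satisfying $Q$ in $\mathfrak H$ sends every $v\in\mathrm{dom}\,\eta$ to $r_{\eta(v)}$.

The *type* of a thread consists of its colour and, for every $\Pi$ as above, the sequence of profiles of the nonempty prefixes of its $\Pi$-chain.

**Lemma 4.5.** *Assign the type of some thread to each variable of $\psi_0$, and let $Q$ be a set of atoms of $\psi_0$. Suppose that each atom of $Q$, taken separately, is satisfied in $\mathfrak H$ by threads of the assigned types. Then a single assignment satisfies all of $Q$ in $\mathfrak H$.*

*Proof.* Let $\Pi$ be the set of colours of the assigned types. The type of a variable $v$ gives the length $d(v)$ of its $\Pi$-chain, which we call its *depth*, and profiles $\mathrm{pr}_i(v)$ for $i\le d(v)$. Let $\eta_i$ be the restriction of $d$ to the variables of depth at most $i$.

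Threads satisfying an atom are pairwise equal or adjacent, so their chains are prefixes of the longest one. This has two consequences.

1. Variables of depth at least $i$ that occur in a common atom of $Q$ have the same $\mathrm{pr}_i$.
2. If $v$ is a deepest variable of an atom $A\in Q$, then $(\{A\},\eta_{d(v)})\in\mathrm{pr}_{d(v)}(v)$.

An *$i$-block* is a connected component of the variables of depth at least $i$, where two variables are adjacent if they share an atom of $Q$. By the first consequence, an $i$-block $X$ has a common profile $\mathrm{pr}_i(X)$. Let $Q_X$ be the set of atoms of $Q$ with a variable in $X$. We show by downward induction on $i$ that
$$(Q_X,\eta_i)\in\mathrm{pr}_i(X).$$

Take a tuple $(r_1,\dots,r_i)$ with profile $\mathrm{pr}_i(X)$, and send each $v$ of depth at most $i$ to $r_{d(v)}$. By the second consequence, this satisfies those atoms of $Q_X$ that have no deeper variable.

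The remaining atoms are partitioned into the sets $Q_Y$, for the $(i+1)$-blocks $Y\subseteq X$. By induction, $(Q_Y,\eta_{i+1})\in\mathrm{pr}_{i+1}(Y)$. Consider the chain of a thread whose type is assigned to a variable of $Y$. Its prefixes of lengths $i+1$ and $i$ have profiles $\mathrm{pr}_{i+1}(Y)$ and $\mathrm{pr}_i(X)$. Hence $(Q_Y,\eta_i)\in\mathrm{pr}_i(X)$, and our partial assignment extends to one satisfying $Q_Y$. Different sets $Q_Y$ share only variables of depth at most $i$, so these extensions combine. This completes the induction.

The sets $Q_X$ for the 1-blocks $X$ partition $Q$ and share no variables. The lemma follows. ∎

### 4.4 Joining the cells

The trace of an edge of $T$ is the set of colours of the threads passing through both its ends. Let $\mathrm{Tr}(\kappa)$ be the set of traces of the edges inside a thread $\kappa$.

The *description* $\delta(u)$ of a node is the cell $C_u$ with two modifications. Each point is renamed to the colour of its $\mathrm{id}$-thread. Each class is marked with the type of its thread $\kappa$ and with $\mathrm{Tr}(\kappa)$.

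Let $G$ be the finite connected graph whose nodes are the descriptions and whose edges are the pairs $\delta(u)\delta(v)$ for edges $uv$ of $T$. Let $\mathrm{col}(\delta(u))$ be the set of colours of the threads through $u$.

A colour present at both ends of a tree edge belongs to a single thread. So $\delta$ preserves traces, and the overlap consists exactly of the points with the same name in both cells. Moreover, along an edge of $G$, two classes of the same colour have the same term and the same marks, and they contain the same points of the overlap, at least one.

**Lemma 4.6.** *The graph $G$ is balanced.*

*Proof.* Let $g=\delta(u)$, and let $\kappa,\lambda$ be threads through $u$ with distinct colours $c,d$. Marks are constant along $c$-walks, so $\mathrm{Tr}_c(g)\subseteq\mathrm{Tr}(\kappa)$. Likewise $\mathrm{Tr}_d(g)\subseteq\mathrm{Tr}(\lambda)$.

Apply Lemma 4.4 to the component of $\kappa$ and $\lambda$ in the subgraph of $\Gamma$ with colours $c,d$. One of the two colours occurs there only once. By symmetry, assume that $\lambda$ is the only neighbour of $\kappa$ with colour $d$.

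Let $S\in\mathrm{Tr}(\kappa)\cap\mathrm{Tr}(\lambda)$. Then $d\in S$. An edge of trace $S$ inside $\kappa$ therefore lies in a thread of colour $d$, which must be $\lambda$. The path from $u$ through this edge lies in both threads. Its image under $\delta$ shows that $S\in\mathrm{Tr}_{\{c,d\}}(g)$. ∎

Take $\pi:\widehat G\to G$ from Lemma 3.1. For each node $g$ of $\widehat G$, take a separate copy $C_g$ of the cell $\pi(g)$. For each edge $gh$ of $\widehat G$, identify the points of $C_g$ and $C_h$ that have the same name. Let $B$ be the resulting set. Distinct points of one cell remain distinct in $B$.

Define a structure $\mathfrak B$ on $B$. A base relation is the union of its interpretations in the cells. For $s\in\mathcal T$, let $s^{\mathfrak B}$ be the equivalence generated by the interpretations of $s$ in the cells. Every cell maps homomorphically into $\mathfrak B$. Identified points have the same 1-type, so these maps also preserve the absence of unary predicates.

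### 4.5 Correctness of the construction

**Claim 4.7.** *Points $p\in C_g$ and $q\in C_h$ are related by $s^{\mathfrak B}$ iff their $s$-classes have the same colour $c$ and $g,h$ are joined by a $c$-walk.*

*Proof.* Along a $c$-walk, consecutive classes of colour $c$ share a point. This gives one direction. Conversely, the stated condition is an equivalence on the disjoint union of the cells. It holds for $s$-related points of one cell and for points identified along an edge. ∎

We first check that every term has its intended meaning. Clearly $\mathrm{id}^{\mathfrak B}$ is equality. The relation $\top^{\mathfrak B}$ is total, since $\widehat G$ is connected and overlaps are nonempty.

**Meets.** By (c2), $(s\sqcap t)^{\mathfrak B}\subseteq s^{\mathfrak B}\cap t^{\mathfrak B}$. Conversely, let $p\in C_g$ and $q\in C_h$ be related by both $s^{\mathfrak B}$ and $t^{\mathfrak B}$. Let $c,d$ be the colours of the $s$-class and the $t$-class of $p$. By Claim 4.7 and Lemma 3.1(b), there is a $\{c,d\}$-walk from $g$ to $h$.

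The classes coloured $c$ and $d$ intersect in the first cell of the walk. Suppose they intersect in some cell on it. Both meet the overlap with the next cell, so by convexity they share a point of that overlap. Hence they intersect in the next cell too.

By (c2), each of these intersections is an $(s\sqcap t)$-class. Consecutive ones share a point, the first contains $p$, and the last contains $q$. So $p$ and $q$ are related by $(s\sqcap t)^{\mathfrak B}$.

**Joins.** Let $j=s\sqcup t$. By (c2), $j^{\mathfrak B}$ contains $s^{\mathfrak B}$ and $t^{\mathfrak B}$. The relation $j^{\mathfrak B}$ is generated by core pairs and ear edges with $j$ in their label. We show that the ends of each such pair are connected by $s$-steps and $t$-steps in $\mathfrak B$.

Consider a pair in $C_g$, together with any $u$ such that $\delta(u)=\pi(g)$. We use induction on the $j$-rank of the image of the pair under the map $f$ of $C_u$. Rank at most $1$ is immediate. If the pair is an ear edge, it is the core of a child of $u$. By Lemma 3.1(a), it is then a core pair of the same rank in a neighbour of $g$. A core pair of rank at least $2$ is connected by its ear for $j$. All edges of that ear have $j$ in their label and smaller rank, so the induction hypothesis applies.

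Thus $\mathfrak B$ is a $\sigma$-structure in which each $s\in\mathcal T$ denotes $s^{\mathfrak B}$. It remains to check the conjuncts of $\varphi$.

**Containments.** Let $(P,s,t)\in\mathcal D$. An $s$-related pair of $\mathfrak B$ is connected by $s$-steps inside cells. If its first element is in $P$, then by (c2) every step stays in $P$ and is a $t$-step.

**Witnesses.** Let $p\in C_g$ and $\delta(u)=\pi(g)$. The node $u$ has a child with core $W(f(p))$, glued at $p$. By Lemma 3.1(a), a neighbour of $g$ carries a copy of that cell, glued at $p$. Since $\varphi_1$ is positive, it supplies witnesses for $p$.

**The universal conjunct.** Suppose $\mathfrak B\models\varphi_0(\bar b)$. By Claim 4.7, each equivalence class of $\mathfrak B$ has a well-defined type. Assign to each variable of $\varphi_0$ the type of the $\mathrm{id}$-class of its value. For each true atom $s(x,y)$, assign to its variable $w$ the type of the common $s$-class. Assign the remaining types arbitrarily.

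Let $Q$ consist of the atoms of $\psi_0$ that come from true atoms of $\varphi_0(\bar b)$. Each atom of $Q$ is witnessed within one cell of $\mathfrak B$, and that cell is a copy of some $\delta(u)$. So the atom is satisfied in $\mathfrak H$ by threads of the assigned types. By Lemma 4.5, one assignment satisfies all of $Q$. Since $\psi_0$ is positive, that assignment satisfies $\psi_0$, contradicting (1).

Hence $\mathfrak B\models\varphi$.

### 4.6 Size of models and complexity

The numbers $k$ and $m$ are polynomial in $n$. The following quantities are therefore at most exponential in a polynomial of $n$:

- the number $|K|$ of colours;
- the number of sets $\Pi$ and the number of pairs $(Q,\eta)$;
- the number $r\le(|K|+1)^k$ of traces;
- the number of possible atoms over the points of a cell.

Consequently there are at most doubly exponentially many profiles, types, sets of traces and descriptions. So $N=|G|\le2^{2^{n^{O(1)}}}$. Finally,
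$$|B|\le O(n^3)\cdot N(2N)^{r|K|^2},$$
which is a bound of the same form. This proves Lemma 4.2 and Theorem 4.1. ∎

**Theorem 4.8.** *The satisfiability (= finite satisfiability) problem for UNFO+LAT is 2-ExpTime-complete.*

*Proof.* Hardness holds already for UNFO [6].

For the upper bound we use the logic GNTC of [11]. It is built from atoms by $\wedge$, $\vee$, $\exists$, negation guarded by an atom, and reflexive transitive closure $[\gamma\wedge\gamma'\wedge\chi]^*_{\bar u,\bar v}$. In the last construct, the atoms $\gamma,\gamma'$ guard $\bar u,\bar v$ respectively, and the bracketed formula has no other free variables. Satisfiability for GNTC is in 2-ExpTime [11].

By Lemma 4.2, it suffices to describe the premodels of a normal form sentence by a GNTC sentence of polynomial size. Use a binary symbol $L$, required to be reflexive and symmetric, for the links. For each $s\in\mathcal T\setminus\{\mathrm{id},\top\}$, take a fresh binary $B_s$, and read $s(x,y)$ as the reflexive transitive closure of $B_s(u,v)\vee B_s(v,u)$. Read $\mathrm{id}$ as equality and $\top$ as true.

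Conditions (p1) and (p2) need only unary negation. Condition (p3) is a Boolean condition on $x,y$ under the guard $L(x,y)$. Condition (p4) says that $L(x,y)\wedge(s\sqcup t)(x,y)$ implies
$$\big[L(u,u')\wedge L(v,v')\wedge u'=v'\wedge L(u,v)\wedge(s(u,v)\vee t(u,v))\big]^*_{uu',vv'}(xy,\,yy).$$
Here again the negation is guarded by $L(x,y)$. ∎

## 5 Maximality of UNFO+LAT

An *interaction axiom* is a sentence $\psi=\forall xy\,\rho$, where $\rho$ is any Boolean combination of unary atoms and atoms $E_1(x,y),\dots,E_k(x,y)$ with $E_i\in\sigma_{\rm dist}$. In this section $k$ denotes the number of these equivalences.

Let $\tau,\tau'$ be 1-types over the unary symbols of $\psi$, and let $S\subseteq\{1,\dots,k\}$. The triple $(\tau,\tau',S)$ is *forbidden* if $\rho$ is false when $x,y$ have types $\tau,\tau'$ and are related by exactly the $E_i$ with $i\in S$.

Call $\psi$ *wild* if, for some forbidden $(\tau,\tau',S)$, it has a model that realizes $\tau$ and $\tau'$ and in which $E_i$ is total exactly for $i\in S$. Otherwise call it *tame*. Such a model can be shrunk to at most $k+2$ elements, so wildness is decidable.

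**Theorem 5.1.** *Let $\psi$ be an interaction axiom.*

1. *If $\psi$ is tame, it is equivalent to a UNFO+LAT sentence.*
2. *If $\psi$ is wild, let $\psi',\psi''$ be copies of it over disjoint signatures. Then satisfiability and finite satisfiability of sentences $\varphi\wedge\psi'\wedge\psi''$, with $\varphi$ in UNFO+LAT, are undecidable.*

For example, $E_1\subseteq E_2\cup E_3$ is tame, because if the union of two equivalences is total then one of them is total. The axiom $E_1\subseteq E_2\cup E_3\cup E_4$ is wild: on $\mathbb Z_2^2$, let $E_1$ be total and let $E_2,E_3,E_4$ be the three partitions into parallel lines. The axiom $\forall xy\,(P(x)\wedge P(y)\wedge E_1(x,y)\to E_2(x,y))$ is wild as well.

Write $E_S$ for the meet of the $E_i$ with $i\in S$, and put $E_\emptyset=\top$.

*Proof of part 1.* Take the conjunction, over all forbidden triples, of
$$\neg\exists xy\,\Big(\tau(x)\wedge\tau'(y)\wedge E_S(x,y)\wedge\bigwedge_{i\notin S}\neg(E_S\sqsubseteq E_i)(x)\Big).$$
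A pair violating $\psi$ violates one of these conjuncts. Conversely, suppose that $x,y$ violate a conjunct in a model of $\psi$. Then the $E_S$-class of $x$ is a model of $\psi$ which shows that $\psi$ is wild. ∎

For part 2 we show that a wild axiom can force a given set to be a single equivalence class, and then we encode tilings.

### 5.1 Forcing a single class

**Lemma 5.2.** *Let $\psi$ be wild. There are a UNFO+LAT sentence $\chi$, a term $e$, a unary symbol $P$ and a number $q$ such that:*

1. *in every model of $\psi\wedge\chi$, the set $P$ is an $e$-class;*
2. *whenever $Z\subseteq X$ and both $Z$ and $X\setminus Z$ have at least $q$ elements, there is a model of $\psi\wedge\chi$ with domain $X$ and $P=Z$.*

*Proof.* Fix $(\tau,\tau',S)$ witnessing wildness, and put $U=\{1,\dots,k\}\setminus S$. Let $\mathcal K$ be the class of models of $\psi$ that realize $\tau$ and $\tau'$ and in which $E_i$ is total exactly for $i\in S$. Among the models of $\psi$, this class is definable in UNFO+LAT. In a member of $\mathcal K$, every element of type $\tau$ is related to every element of type $\tau'$ by some $E_i$ with $i\in U$.

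For $I\subseteq U$, an *$I$-sunflower* is a sequence of elements of type $\tau$ such that, for $i\in U$, any two entries are $E_i$-related iff $i\in I$. By repeating an element we obtain arbitrarily long $U$-sunflowers. Choose $I$ of least cardinality such that members of $\mathcal K$ contain arbitrarily long $I$-sunflowers.

The set $I$ is nonempty. Indeed, a fixed element of type $\tau'$ is $E_i$-related to at most one entry of an $\emptyset$-sunflower for each $i\in U$, so such a sunflower has length at most $k$.

Choose $l\ge2$ such that no member of $\mathcal K$ has an $I'$-sunflower of length $l$ with $|I'|<|I|$. Put $e=E_I$. Let $\theta(x)$ say that $x$ belongs to an $I$-sunflower of length $kl+1$.

We claim that the number of $e$-classes meeting $\theta$ is bounded over $\mathcal K$. Represent an $e$-class by the set of its $E_i$-classes for $i\in I$, each tagged with $i$. By the Erdős–Rado lemma [10], every sufficiently large family of sets of size $|I|$ contains $l$ sets whose pairwise intersections all coincide. So if the claim fails, some member of $\mathcal K$ has elements $x_1,\dots,x_l$ satisfying $\theta$ that are pairwise related by exactly the same proper subset $I'$ of the equivalences in $I$.

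Replace each $x_h$ in turn by an entry of its sunflower that is not $E_i$-related, for any $i\in U\setminus I$, to an entry chosen earlier. Each earlier entry and each such $i$ exclude at most one candidate, so a choice is always possible. The result is an $I'$-sunflower of length $l$, a contradiction.

Let $N\ge1$ be the largest number of $e$-classes meeting $\theta$ in a member of $\mathcal K$. By passing to a substructure, we see that it is attained in a finite $\mathfrak K\in\mathcal K$.

Obtain $\theta'$ from $\theta$ by replacing each negated atom $\neg E_i(u,v)$ by $F_i(u,v)$, for fresh base symbols $F_i$. Let $\chi$ say that:

- the structure is in $\mathcal K$, and each $F_i$ is disjoint from $E_i$;
- fresh predicates $P_1,\dots,P_N$ are nonempty, pairwise disjoint unions of $e$-classes;
- every element of each $P_h$ is $e$-related to an element satisfying $\theta'$.

Since $\theta'$ implies $\theta$, the maximality of $N$ makes each $P_h$ a single class. Put $P=P_1$. This gives the first assertion.

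For the second, let $q=|\mathfrak K|$. Interpret the $P_h$ in $\mathfrak K$ as the $N$ classes meeting $\theta$, and each $F_i$ as the complement of $E_i$. Since $\emptyset\ne I\subseteq U$, the relation $e$ is not total. So there is a surjection from $X$ onto $\mathfrak K$ under which the preimage of $P_1$ is $Z$. Pull all relations back along it. Neither $\psi$ nor $\chi$ uses equality, so both remain true. ∎

### 5.2 Encoding tilings

A domino system $\Delta$ is a finite set of tiles with horizontal and vertical compatibility relations. We use the theorem of Berger and Gurevich–Koryakov, see [5]: the systems that tile some torus are recursively inseparable from those that do not tile $\mathbb N\times\mathbb N$. By repeating a torus tiling, we may assume that its sides are even and as large as we wish.

Suppose we are given four positive formulas $h_0,h_1,v_0,v_1$, each relating two tuples of a fixed length. Take base symbols $T_{d,i,j}$ of that arity, for tiles $d$ and $i,j\in\{0,1\}$. Let $\mathrm{tile}_\Delta$ say that these relations are pairwise disjoint, that they are not all empty, and that every $\bar x\in T_{d,i,j}$ has $\bar y,\bar z,\bar w$ with
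$$h_i(\bar x,\bar y)\wedge v_j(\bar x,\bar z)\wedge v_j(\bar y,\bar w)\wedge h_i(\bar z,\bar w)\wedge\bigvee_{d'}T_{d',1-i,j}(\bar y)\wedge\bigvee_{d''}T_{d'',i,1-j}(\bar z).$$
Here $d'$ and $d''$ range over the tiles allowed to the right of $d$ and above $d$, respectively.

Suppose the four formulas define partial functions in a model of $\mathrm{tile}_\Delta$. Then $\bar x\mapsto\bar y$ and $\bar x\mapsto\bar z$ are commuting functions on the tiled tuples. So $\Delta$ tiles $\mathbb N\times\mathbb N$.

On a torus with even sides, let $H_i$ be the matching that pairs $(a,b)$ with $(a+1,b)$ when $a\equiv i\pmod 2$. Define $V_j$ in the same way vertically. If $\Delta$ tiles the torus, then $\mathrm{tile}_\Delta$ holds when $h_i,v_j$ are these matchings and $T_{d,i,j}$ records tiles and parities.

*Proof of Theorem 5.1, part 2.* Apply Lemma 5.2 to $\psi'$ and $\psi''$, with disjoint auxiliary symbols, obtaining $\chi',e',P'$ and $\chi'',e'',P''$. Take four new equivalence symbols $H_0,H_1,V_0,V_1$. Let $\varphi$ assert $\chi'\wedge\chi''$, the disjointness of $P'$ and $P''$, and, for each new symbol $F$,
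$$\forall x\,\big(P'(x)\to(F\sqcap e'\sqsubseteq\mathrm{id})(x)\big)\ \wedge\ \forall x\,\big(P''(x)\to(F\sqcap e''\sqsubseteq\mathrm{id})(x)\big).$$
In a model of $\varphi\wedge\psi'\wedge\psi''$, each $F$-class has at most one element of $P'$ and at most one of $P''$. Hence
$$F(x,y)\wedge\big((P'(x)\wedge P''(y))\vee(P''(x)\wedge P'(y))\big)$$
defines a partial function. Use these four formulas as $h_0,h_1,v_0,v_1$. Then $\mathrm{tile}_\Delta$ is a UNFO+LAT sentence, and we add it to $\varphi$.

Every model now yields a tiling of $\mathbb N\times\mathbb N$. Conversely, a large tiled torus with even sides yields a finite model. Let the classes of the four new equivalences be the matched pairs. Let $P',P''$ be the two colours of the chessboard colouring, and apply the second assertion of Lemma 5.2 to each of them. ∎

## 6 Towards guarded negation

The base-guarded negation fragment [1, 8] additionally permits formulas $\gamma(\bar x)\wedge\neg\varphi(\bar x)$, where $\gamma$ is a base atom containing all free variables of $\varphi$. Let BGNFO+LAT be UNFO+LAT with this rule. A formula is *one-dimensional* if every maximal block of quantifiers leaves at most one variable free.

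**Theorem 6.1.** *Every satisfiable one-dimensional BGNFO+LAT sentence has a model of at most doubly exponential size. Satisfiability for these sentences is 2-ExpTime-complete.*

*Proof.* Eliminate guarded negations from the inside out. In $\gamma(\bar x)\wedge\neg\psi$, each maximal quantified subformula of $\psi$ has at most one free variable. As in Lemma 2.2, it can be named by a unary predicate applied to a variable of $\bar x$. So we may assume that $\psi$ is positive and quantifier-free. Replace the guarded negation by a fresh atom $Q(\bar x)$, and add
$$\neg\exists\bar x\,(Q\wedge\psi),\qquad\forall\bar x\,(Q\to\gamma),\qquad\forall\bar x\,(\gamma\to Q\vee\psi).$$
We obtain the normal form of Section 2, with extra conjuncts $\forall\bar x\,(\gamma\to\xi)$, where $\gamma$ is a base atom containing $\bar x$ and $\xi$ is positive and quantifier-free. Require premodels to satisfy these conjuncts too.

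Every base fact of $\mathfrak B$ comes from the core of a cell or from a single point of a cell. Both are copies of induced substructures of $\mathfrak A$, and they map injectively and homomorphically into $\mathfrak B$. Hence $\mathfrak B$ satisfies the extra conjuncts. These conjuncts also translate into GNTC, so the upper bound of Theorem 4.8 carries over. Hardness is inherited from UNFO, whose sentences have one-dimensional equivalents of linear size [6, 8]. ∎

**Theorem 6.2.** *Satisfiability and finite satisfiability for BGNFO+LAT are undecidable. This holds even without joins, and with four sentences of the form $E\sqcap E'\sqsubseteq\mathrm{id}$ as the only containments.*

*Proof.* For each $F\in\{H_0,H_1,V_0,V_1\}$ take two equivalence symbols $F^{=},F^{\times}$, and assert $F^{=}\sqcap F^{\times}\sqsubseteq\mathrm{id}$. Then
$$F^{=}(x,y)\wedge F^{\times}(x',y)\wedge F^{=}(x',y')\wedge F^{\times}(x,y')$$
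defines a partial function from pairs $(x,x')$ to pairs $(y,y')$. With these four formulas, $\mathrm{tile}_\Delta$ is a base-guarded negation sentence, whose guards are the binary symbols $T_{d,i,j}$. Every model yields a tiling of $\mathbb N\times\mathbb N$.

Conversely, take a tiled torus with even sides at least $4$. Represent each position $a$ by the pair of elements $(a,0),(a,1)$. When $F$ matches $a$ with $b$, let $F^{=}$ pair $(a,\epsilon)$ with $(b,\epsilon)$, and let $F^{\times}$ pair $(a,\epsilon)$ with $(b,1-\epsilon)$. Let the $T_{d,i,j}$ record tiles and parities on the representing pairs. This is a finite model. ∎

## 7 Conclusion

Over constant-free relational signatures, UNFO keeps its complexity and its doubly exponential models when its equivalences are subjected to arbitrary global and local lattice containments. Among equality-free universal two-variable axioms on equivalences and unary predicates, those expressible by such containments are exactly the ones that can be added freely without losing decidability.

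We leave two questions open. The first is whether there is a similar classification of universal axioms with three or more variables. The second is whether finite satisfiability remains decidable when equivalences are replaced by preorders, where the finite model property fails.
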